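# Searching for the Largest Subset under Any Number of Quadratic Scatter Constraints: A Randomized Asymptotic Approximation Scheme and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ points of $\mathbb R^q$, we seek $J$ disjoint subsets of maximum total size $M^*$ whose scatters about their unknown centroids satisfy a family of quadratic upper bounds. The family may be infinite and is given by a separation oracle. Our randomized algorithm satisfies every bound exactly and, with probability at least $1/2$, keeps at least $(1-\varepsilon)M^*-4\sqrt{JqM^*}$ points. It uses $N^{J/\varepsilon+\mathcal O(J)}(q/\varepsilon)^{\mathcal O(1)}$ real operations and oracle calls, whatever the number of constraints. For small $\varepsilon$, this guarantee requires $N^{\Omega(1/\varepsilon)}$ oracle calls already for $J=1$. We also prove that the classical M-Variance problem has no efficient approximation scheme unless $\mathrm{FPT}=\mathrm W[1]$.

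## Outline

Introduction

1. Problem formulation, related problems, known and new results
2. Problem complexity
3. Approximation algorithm

Conclusion, open problems

## Introduction

**The subject** of this paper is the selection of a largest homogeneous part of a data set when homogeneity is measured in many ways at once.

**The goal** is to find out how the cost of approximation depends on the accuracy and on the number of constraints.

**The motivation** comes from three sources.

1. *Data cleaning.* A bound on the total scatter says little about any one of a thousand features. One would like to bound the scatter of each feature, or of each group of features.
2. *Robust statistics.* Dimension-independent error bounds for the mean rely on small scatter in every direction.
3. *Clustering.* The MSSC (Minimum Sum-of-Squares Clustering) objective is the trace of the within-cluster scatter matrix. It is only one of many convex measures of that matrix.

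## 1. Problem formulation, related problems, known and new results

Let $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^q$; points may be repeated. For $\mathcal C\subseteq\mathcal Y$ with centroid $\overline y(\mathcal C)$, put
$$S(\mathcal C)=\sum_{y\in\mathcal C}(y-\overline y(\mathcal C))(y-\overline y(\mathcal C))^{\top},\qquad F(\mathcal C)=\operatorname{tr}S(\mathcal C),\qquad S(\emptyset)=0.$$
We write $\langle Q,S\rangle=\operatorname{tr}QS$ and $\|v\|_Q^2=v^\top Qv$, and $\preceq$ denotes the positive semidefinite order. Recall that $S(\mathcal C)\preceq\sum_{y\in\mathcal C}(y-c)(y-c)^\top$ for every $c\in\mathbb R^q$. In particular, $S$ and $F$ are monotone under inclusion.

**Problem 1** (Ageev, Kel'manov, Pyatkin, Khamidullin, Shenmaier, 2017).
*Given* $\mathcal Y$ and $\alpha\in(0,1)$. *Find* a largest $\mathcal C\subseteq\mathcal Y$ with $F(\mathcal C)\le\alpha F(\mathcal Y)$.

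**Problem 2** (M-Variance).
*Given* $\mathcal Y$ and an integer $M$. *Find* an $M$-point subset minimizing $F$.

**Problem 3** (Largest subsets under a family of scatter constraints).
*Given* $\mathcal Y$, an integer $J\ge1$, and a family of inequalities
$$\sum_{j=1}^J\langle Q_j,S_j\rangle\le A,\qquad Q_1,\dots,Q_J\succeq0,\quad A\ge0.$$
*Find* disjoint $\mathcal C_1,\dots,\mathcal C_J\subseteq\mathcal Y$ of maximum total size $M^*$ such that the matrices $S_j=S(\mathcal C_j)$ satisfy all the inequalities.

The family is given by a *separation oracle*. On input $S_1,\dots,S_J\succeq0$, it returns a violated inequality or reports that there is none. The running time of our algorithm counts oracle calls and operations on reals, including square roots and exponentials.

Problem 3 contains Problem 1, and also the following cases.

- Any explicit list of bounds, for example one for each feature.
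- The bound $S(\mathcal C)\preceq B$, which is one inequality for each direction.
- A bound on a Schatten or Ky Fan norm of $S(\mathcal C)$. An eigendecomposition provides the oracle.
- Any combination of these, imposed on each cluster or on the sum $\sum_jS(\mathcal C_j)$.

### Known results

1. Problem 1 is strongly NP-hard and has a $1/2$-approximation algorithm (Ageev et al., 2017). It also has a PTAS (Khandeev, 2020).
2. Problem 2 has a PTAS with running time $\mathcal O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ (Shenmaier, 2012).
3. MSSC with a fixed number of clusters has sampling-based schemes, also under side constraints on the partition (Kumar, Sabharwal, Sen, 2010; Bhattacharya, Jaiswal, Kumar, 2015). Conditional lower bounds for many clusters are due to Karthik and Minzer (2026).
4. For the spectral norm and fractional weights, filtering gives a constant factor that diverges as the fraction of outliers approaches $1/2$ (Diakonikolas et al., 2016; Zhu, Jiao, Steinhardt, 2020). For a minority of $M$ inliers, the multifilter stops at a variance $\mathcal O(\log^2(N/M))$ times the target (Diakonikolas, Kane, Kongsgaard, 2020). Diakonikolas, Kane, Lee and Pittas (2023) avoid the nonconvex spectral constraint by relaxing it to a Ky Fan norm.

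Sampling schemes use the fact that the mean of $t$ random points of a cluster is a center with expected relative error $1/t$, for any *one* matrix $Q$ (Inaba, Katoh, Imai, 1994). This does not extend to many matrices at once. If the cluster has identity covariance, the expected relative error in the worst direction is $q/t$.

### Our results

**1.** For every $\varepsilon\in(0,1)$, a randomized algorithm finds a feasible solution of Problem 3 that, with probability at least $1/2$, has size at least
$$(1-\varepsilon)M^*-4\sqrt{JqM^*}.\tag{1}$$
It runs in time $N^{J/\varepsilon+\mathcal O(J)}(q/\varepsilon)^{\mathcal O(1)}$ (Theorem 4, the main result). Thus arbitrarily many constraints can be handled with an exponent of the same order as the known schemes need for one. The ratio is at least $1-2\varepsilon$ whenever $M^*\ge16Jq/\varepsilon^2$.

**2.** For $J=1$ and $\varepsilon\le1/800$, guarantee (1) requires $N^{\Omega(1/\varepsilon)}$ oracle calls (Theorem 2). So the exponent is optimal in this model up to a constant factor, with no complexity assumption.

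**3.** For per-feature bounds, and for the bound $S(\mathcal C)\preceq B$, achieving (1) with $\varepsilon=\Theta(1/k)$ is at least as hard as $k$-Clique under randomized reductions (Theorem 3).

**4.** Unless $\mathrm{FPT}=\mathrm W[1]$, the degree of the polynomial must grow with $1/\varepsilon$ even for Problems 1 and 2 (Theorem 1). Boucher, Lo and Lokshtanov (2015) proved a statement of this kind for a consensus problem on strings.

None of these lower bounds uses the Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al., 2026).

## 2. Problem complexity

Throughout this section $J=1$. We repeatedly use the following observation:
$$\text{if } M^*\ge M\ge16q/\varepsilon^2 \text{ and } \varepsilon<1/2,\text{ then (1) is at least }(1-2\varepsilon)M.\tag{2}$$

Quantity (1) is always at least $(1-2\varepsilon)M^*-4q/\varepsilon$. An additive loss of nearly this order is unavoidable.

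**Statement 1.** *Fix $\varepsilon,\delta\in(0,1)$. For Problem 3 with an explicit list of inequalities, it is NP-hard to find a feasible subset of size at least $(1-\varepsilon)M^*-q^{1-\delta}$.*

**Proof.** Given a graph on $q$ vertices, take the basis vectors $e_v$ as points. For each edge $uv$ require $(e_u-e_v)^\top S(e_u-e_v)\le1$. The left side is $2$ if both endpoints are chosen and at most $1$ otherwise. Hence the feasible subsets are the independent sets. It is NP-hard to distinguish independence number at least $q^{1-\delta/2}$ from at most $q^{\delta/2}$ (Zuckerman, 2007), and the stated guarantee would do so for large $q$. ∎

### One constraint

**Theorem 1.** *Let $f$ be computable. Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic algorithm with running time $f(\varepsilon)\cdot(\text{input size})^{\mathcal O(1)}$ finds a $(1+\varepsilon)$-approximate solution of Problem 2, or achieves (1) for Problem 1.*

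**Proof.** Let $(G,k)$ be an instance of Clique with $k\ge4$. Put $m=k+\binom k2$ and add $m+1$ isolated vertices to $G$. Define
$$\lambda=\frac{2m^2}{2m^4+1}\le\frac1{m^2},\qquad\beta=\frac{2m^4-1}{2m^4+1},\qquad\varepsilon=\frac{\lambda}{10m^2},$$
so that $\beta^2+2\lambda^2=1$.

Use one coordinate for each vertex and each edge. Represent a vertex $v$ by $e_v$, and an edge $uv$ by $\beta e_{uv}+\lambda(e_u+e_v)$. Let $\mathcal Y$ contain $L=\lceil16q/\varepsilon^2\rceil$ copies of each of these unit vectors. Put
$$M=Lm,\qquad A=L\left(m-1-\frac{2\lambda k(k-1)}m\right).$$
The added vertices alone give $F(\mathcal Y)\ge Lm>A>0$. So $A=\alpha F(\mathcal Y)$ with $\alpha\in(0,1)$.

Choose $m$ distinct vectors, of which $t$ are vertices. Let $\iota$ be the number of vertex–edge incidences among them. The squared norm of their sum lies between $m+2\lambda\iota$ and $m+2\lambda\iota+\lambda$, since adjacent edges contribute at most $\lambda^2m^2\le\lambda$. There are three cases.

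- If $t>k$, then $\iota\le2(m-t)<k(k-1)$.
- If $t<k$, then $\iota\le m-t+\binom t2<k(k-1)$, because $k+t>3$.
- If $t=k$, then $\iota\le k(k-1)$, with equality exactly for the vertices and edges of a clique.

For unit vectors, $F(\mathcal C)=|\mathcal C|-\|\sum_{y\in\mathcal C}y\|^2/|\mathcal C|$. Thus a $k$-clique gives an $M$-point subset with $F\le A$.

Suppose there is no $k$-clique. Describe an $M$-point subset by the fractions $x_i\in[0,1]$ of copies that it takes, so that $\sum x_i=m$. The squared norm of its sum is convex in $x$, hence maximal at a 0–1 vector. Therefore every $M$-point subset has
$$F\ge A+L\lambda/m=A+10\varepsilon M.$$
Adding a point increases $F$ by at most $4$. So every subset with at least $(1-2\varepsilon)M$ points has $F\ge A+2\varepsilon M>(1+\varepsilon)A$.

By (2), either algorithm would distinguish the two cases. Since $\varepsilon$ depends only on $k$, Clique would be in FPT. ∎

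### Many constraints

The next two proofs share a construction. Let $h\ge2$ be an integer, $\gamma=1/h$, and $\varepsilon\le\gamma^2/200$. Let $d\ge200h^2$ be a multiple of $2h$. For $u\in\{\pm1\}^d$, put
$$Z_u=\{z\in\{\pm1\}^d:\langle u,z\rangle=\gamma d\},\qquad\Delta=\lceil(d+1)e^{\gamma^2d}\rceil.$$
By the standard entropy estimate for binomial coefficients, $|Z_u|\ge2^d/\Delta$. A uniform element of $Z_u$ has mean $\gamma u$ and covariance
$$(1-\gamma^2)\tfrac d{d-1}\left(I-uu^\top/d\right)\preceq(1-0.99\gamma^2)I.\tag{3}$$

The first $d$ coordinates of all points will be $\pm1$, and we impose
$$S_{tt}\le M(1-0.98\gamma^2),\qquad t=1,\dots,d.\tag{4}$$
Suppose $\mathcal C$ satisfies (4), has centroid $\mu$, and has at least $(1-2\varepsilon)M$ points. Since $S_{tt}=|\mathcal C|(1-\mu_t^2)$, we get $\mu_t^2\ge0.98\gamma^2-2\varepsilon\ge0.97\gamma^2$. Hence
$$|\mu_t|\ge0.98\gamma,\qquad t=1,\dots,d.\tag{5}$$
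We call $(\operatorname{sign}\mu_t)_{t\le d}$ the *sign vector* of a subset, with $\operatorname{sign}0=1$.

**Theorem 2.** *Fix $\varepsilon\le1/800$. For infinitely many $N$ the following holds. If a randomized algorithm, on every $N$-point instance with any valid oracle, returns a feasible subset of size at least (1) within $T$ oracle calls with probability at least $1/2$, then $T\ge N^{10^{-4}/\varepsilon}$.*

**Proof.** Take $h=\lfloor(200\varepsilon)^{-1/2}\rfloor$, so that $\gamma^2\le800\varepsilon$. Put $m=10^5h^2d$.

There exist $z_1,\dots,z_{2m\Delta}\in\{\pm1\}^d$ such that, for every $u$, some $m$ of them have mean within $\gamma/100$ of $\gamma u$ in each coordinate. Indeed, draw them at random and take the first $m$ that lie in $Z_u$. By the Chernoff and Hoeffding inequalities, the probability of failure for some $u$ is at most $2^d(e^{-m/4}+2de^{-5d})<1$.

Let $q=d+2m\Delta$. Take $L=\lceil16q/\varepsilon^2\rceil$ copies of each point $(z_i,e_i)$, and put $M=Lm$. For $u\in\{\pm1\}^d$ consider the inequality
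$$\sum_i\left(1+\frac{\langle u,z_i\rangle}d\right)S_{d+i,d+i}\le M(1+0.9\gamma).\tag{$P_u$}$$
If $\mathcal C$ contains $n_i$ copies of the $i$th point, then $S_{d+i,d+i}=n_i(1-n_i/|\mathcal C|)$.

Choose a hidden $u^*\in\{\pm1\}^d$ uniformly. The family consists of (4) and all $(P_u)$ with $\langle u,u^*\rangle\le7d/8$. The copies of the $m$ points associated with $u^*$ satisfy (4). They make the left side of each such $(P_u)$ at most $M(1+0.885\gamma)$. Hence $M^*\ge M$.

Now let $\mathcal C$ be feasible, with $|\mathcal C|\ge(1-2\varepsilon)M$ and sign vector $u$. By (5), the left side of $(P_u)$ is at least
$$(|\mathcal C|-L)(1+0.98\gamma)\ge M(1-0.02\gamma)(1+0.98\gamma)>M(1+0.9\gamma).$$
So $(P_u)$ is not in the family, which means $\langle u,u^*\rangle>7d/8$.

Fix an order on (4) and all $2^d$ inequalities $(P_u)$. The true oracle returns the first violated member of the family. A reference oracle, independent of $u^*$, returns the first violated inequality of the whole list.

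Fix the algorithm's random bits and run it with the reference oracle for up to $T$ calls. Record the vectors $u$ in the answers, and the sign vector of the output. If no recorded vector has $\langle u,u^*\rangle>7d/8$, the true run is identical and, by (2), unsuccessful. Hoeffding's inequality now gives $(T+1)e^{-d/3}\ge1/2$.

For large $d$ we therefore have $T\ge e^{d/4}$, while $N\le e^{3\gamma^2d}\le e^{2400\varepsilon d}$. ∎

**Theorem 3.** *Let $G$ be a graph on $n\ge k\ge2$ vertices, and let $\varepsilon=1/(200\lceil\sqrt k\rceil^2)$. In randomized time $n^{\mathcal O(1)}$ one can construct $\mathcal Y\subset\{0,\pm1\}^q$, a diagonal matrix $B$ and an integer $M\ge16q/\varepsilon^2$ such that, with probability at least $0.9$:*

*(a) if $G$ has a $k$-clique, some $M$-point subset has $S(\mathcal C)\preceq B$;*

*(b) otherwise, every subset with at least $(1-2\varepsilon)M$ points has $S(\mathcal C)_{cc}>B_{cc}$ for some coordinate $c$.*

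By (2), achieving (1) for either type of constraint therefore decides $k$-Clique.

**Proof.** Take $h=\lceil\sqrt k\rceil$. Greedily assign to the vertices codewords $c(v)\in\{\pm1\}^b$, with $b=\mathcal O(\log n)$ and pairwise Hamming distances at least $b/4$. Let $d$ be the least multiple of $2h$ that is at least $\max(kb,200h^2)$. Then $\Delta=n^{\mathcal O(1)}$. Divide the first $kb$ coordinates into $k$ blocks of length $b$.

Let $\mathcal U$ consist of all $\pm1$ patterns on a pair of blocks that are at distance at least $b/8$ from $(c(v),c(v'))$ for every ordered edge $vv'$. We regard them as vectors of $\mathbb R^d$ that vanish elsewhere. Note that $|\mathcal U|\le k^24^b$.

If a vector of $\{\pm1\}^d$ contains no pattern from $\mathcal U$, each of its blocks is at distance less than $b/8$ from a unique codeword. The corresponding vertices form a clique.

Put $\rho=800bh\Delta$. A random point $y$ is generated as follows.

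- Its first $d$ coordinates are a uniform $z\in\{\pm1\}^d$.
- For each $u\in\mathcal U$, list every position of the support of $u$ exactly $\rho/(2b)$ times, in a uniformly random order $t_1,\dots,t_\rho$.
- The extra coordinate $(u,l)$ is an independent random sign if $z_{t_l}=u_{t_l}$, and zero otherwise.

Given $z$, the extra coordinates have mean zero and are uncorrelated. Those belonging to $u$ have variance
$$a_u(z)=\tfrac12\left(1+\langle u,z\rangle/(2b)\right),$$
and the average of their $\rho$ squares is exactly $a_u(z)$.

Let $q=d+\rho|\mathcal U|$ and $M=2\cdot10^6q^2h^4$. Draw $N=2M\Delta$ independent points. The first $d$ diagonal entries of $B$ are $M(1-0.98\gamma^2)$, and the others are $M(1+0.9\gamma)/2$.

*(a)* Let $u^*\in\{\pm1\}^d$ carry the codewords of a clique in its blocks. Then $\langle u,u^*\rangle\le\frac78\cdot2b$ for all $u\in\mathcal U$. Let $\nu$ and $\Sigma$ be the mean and covariance of $y$ given $z\in Z_{u^*}$. By (3),
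$$\Sigma\preceq B/M-(\gamma^2/100)I.$$
Except with probability $e^{-M/4}$, at least $M$ points have $z\in Z_{u^*}$. Let $\mathcal C$ be the first $M$ of them. The matrix $\frac1M\sum_{y\in\mathcal C}(y-\nu)(y-\nu)^\top-\Sigma$ has expected squared Frobenius norm at most $16q^2/M$. By Markov's inequality its norm exceeds $\gamma^2/100$ with probability at most $0.08$. Otherwise $S(\mathcal C)\preceq B$.

*(b)* We have $\mathbb E\,yy^\top\preceq I$. The same second-moment estimate gives $\sum_{y\in\mathcal Y}yy^\top\preceq2NI$ with probability at least $1-q^2/N>0.99$. In that event, every subset with at least $M/2$ points has centroid $\mu$ with $\|\mu\|^2\le8\Delta\le\rho\gamma/100$.

Suppose $|\mathcal C|\ge(1-2\varepsilon)M$ and (4) holds. As there is no clique, the sign vector of $\mathcal C$ contains some $u\in\mathcal U$. By (5), the average of $S(\mathcal C)_{cc}$ over the coordinates $c=(u,l)$ is at least
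$$|\mathcal C|\left(\frac{1+0.98\gamma}2-\frac\gamma{100}\right)>\frac{M(1+0.9\gamma)}2.\qquad∎$$

## 3. Approximation algorithm

### The idea of the algorithm

1. Each cluster is represented by a probability distribution on the points. When a constraint is violated, points far from the current centroid lose weight. This may hurt the optimal cluster, because its centroid is elsewhere. The damage is proportional to the squared distance between the two centroids.

2. We also tilt the weights in a random direction. The resulting change in the relative entropy from the optimum has variance proportional to *the same* squared distance. In an exponential of the relative entropy, this variance exactly cancels the damage. The centroid is never estimated, so no union bound over the constraints is needed.

3. A local search on determinants turns the final weights into subsets without increasing the scatter in any direction.

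The reweighting in item 1 is the filter of robust statistics (Diakonikolas et al., 2016). The random tilt is borrowed from stochastic localization (Eldan, 2013). Restarting a walk whose success probability is exponential in its distance from a solution follows Schöning (1999). Determinant local search comes from optimal design (Madan, Singh, Tantipongpipat, Xie, 2019).

### Procedure $\mathcal W$

For a distribution $p$ on $\{1,\dots,N\}$, let $\operatorname{Cov}(p)$ be the covariance matrix of $y_i$ for $i\sim p$.

**Input:** positive integers $M_1,\dots,M_J$. Put
$$\Gamma=\prod_j\frac N{M_j},\qquad K=1+\frac1\varepsilon,\qquad R=6N+9\Gamma,$$
$$H=KJqR,\qquad s=\frac1{52H^3},\qquad T=\left\lceil\frac{8(K\ln\Gamma+3)}{s^2}\right\rceil.$$
Initially $p_1,\dots,p_J$ are uniform. Throughout, $\mu_j=\sum_ip_{ji}y_i$ and $x_{ji}=(1-\varepsilon)M_jp_{ji}$.

**Step 1.** If $\sum_jx_{ji_0}>1$ for some $i_0$, set $Q_j=0$, $a_{ji_0}=M_j$, and $a_{ji}=0$ for $i\ne i_0$.

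Otherwise call the oracle on the matrices $(1-\varepsilon)M_j\operatorname{Cov}(p_j)$. If nothing is violated, **return** $x$. If it reports an inequality with matrices $Q_j'$, set $Q_j=M_jQ_j'$ and all $a_{ji}=0$.

**Step 2.** The quantity
$$\Lambda(p)=\sum_j\Big(\langle Q_j,\operatorname{Cov}(p_j)\rangle+\sum_ia_{ji}p_{ji}\Big)$$
is positive. Scale all $Q_j$ and $a_{ji}$ by a common factor so that $\Lambda(p)=1$. Put
$$\tau_{ji}=\|y_i-\mu_j\|_{Q_j}^2+a_{ji}.$$

**Step 3.** If some pair has $p_{ji}>0$ and $\tau_{ji}>R$, set this $p_{ji}$ to zero, renormalize $p_j$, and go to Step 1.

**Step 4.** Factor $Q_j=L_jL_j^\top$ with $L_j\in\mathbb R^{q\times q}$. Draw independent uniform $\sigma_j\in\{\pm1\}^q$ and put $\xi_{ji}=\langle L_j\sigma_j,\,y_i-\mu_j\rangle$. Multiply every $p_{ji}$ by
$$\exp\left(s\xi_{ji}-\tfrac12Ks^2\tau_{ji}\right)$$
and renormalize every $p_j$. After the $T$th execution of this step, report failure. Otherwise go to Step 1.

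Since $\sum_{j,i}p_{ji}\tau_{ji}=\Lambda(p)=1$, Step 3 removes mass less than $1$ and is well defined. It is executed at most $JN$ times.

### Algorithm $\mathcal A$

**Input:** an instance of Problem 3 and $\varepsilon\in(0,1)$.

**Step 1.** List the vectors $(M_1,\dots,M_J)$ of nonnegative integers with sum between $1$ and $N$, in nonincreasing order of the sum.

**Step 2.** For each vector in turn, run $\mathcal W$ up to $\lceil2\Gamma^K\rceil$ times. Clusters with $M_j=0$ are omitted and have zero matrices in oracle calls. Stop as soon as a run returns weights $x$.

**Step 3.** Round $x$ by Lemma 4 below, with $v_{ji}=y_i-\mu_j$.

**Output:** the resulting subsets, or empty subsets if all runs fail.

### Accuracy and running time

In Lemmas 1–3, fix a feasible solution with index sets $C_j^*$ of sizes $M_j$. Let $w_j$ be the uniform distribution on $C_j^*$, and let $\nu_j$ be the centroid of this cluster. After Step 2 of $\mathcal W$,
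$$\Lambda(w)\le1-\varepsilon.\tag{6}$$
Indeed, before scaling, the first case of Step 1 gives $\Lambda(w)\le1<(1-\varepsilon)\Lambda(p)$, because the $C_j^*$ are disjoint. The second case gives $\Lambda(w)\le A<(1-\varepsilon)\Lambda(p)$.

Define
$$D=\sum_jD_j,\qquad D_j=\frac1{M_j}\sum_{i\in C_j^*}\ln\frac1{M_jp_{ji}}.$$
Each $D_j$ is a relative entropy, so it is nonnegative. Initially $D=\ln\Gamma$. Call a state *good* if $D\le\ln\Gamma+1$.

**Lemma 1.** *In a good state, $\tau_{ji}\le R$ for all $i\in C_j^*$. Hence Step 3 does not increase $D$ in such a state.*

**Proof.** By the inequality of arithmetic and geometric means,
$$\sum_{i\in C_j^*}p_{ji}\ge e^{-D_j}\ge1/(e\Gamma).$$
Since $\sum_ip_{ji}\tau_{ji}\le1$, some $i_1\in C_j^*$ has $\tau_{ji_1}\le e\Gamma$. By (6), every $i\in C_j^*$ satisfies $\|y_i-\nu_j\|_{Q_j}^2+a_{ji}\le M_j\le N$. Writing
$$y_i-\mu_j=(y_i-\nu_j)+(\nu_j-y_{i_1})+(y_{i_1}-\mu_j),$$
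we obtain $\tau_{ji}\le3(N+N+e\Gamma)\le R$. Thus Step 3 can only increase the weights on $C_j^*$. ∎

**Lemma 2.** *If Step 4 is executed in a good state and changes $D$ to $D'$, then*
$$\mathbb E\,e^{-KD'}\ge(1+s^2/4)\,e^{-KD}.$$

**Proof.** Put $\theta=sH\le1/52$ and $z_{ji}=s\xi_{ji}-Ks^2\tau_{ji}/2$. Consider the pairs with $p_{ji}>0$. They include all pairs with $i\in C_j^*$, since $D$ is finite. For them $\tau_{ji}\le R$ and $|\xi_{ji}|\le\sqrt{qR}$, so
$$|s\xi_{ji}|\le\frac\theta{KJ},\qquad0\le\frac{Ks^2\tau_{ji}}2\le\frac{\theta^2}{2KJ}.\tag{7}$$
From $e^z\le1+z+z^2/2+|z|^3$ for $|z|\le1$, we get
$$e^{z_{ji}}\le1+z_{ji}+\frac{s^2\xi_{ji}^2}2+\frac{9\theta^3}{KJ}.$$

Let $Z_j=\sum_ip_{ji}e^{z_{ji}}$ and $V=\sum_{j,i}p_{ji}\xi_{ji}^2$. We have $\ln Z_j\le Z_j-1$, $\sum_ip_{ji}\xi_{ji}=0$ and $\sum_{j,i}p_{ji}\tau_{ji}=1$. Therefore
$$K\sum_j\ln Z_j\le-\frac{K^2s^2}2+\frac{Ks^2V}2+9\theta^3.$$

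Let $r^2=\sum_j\|\nu_j-\mu_j\|_{Q_j}^2$. Then
$$\sum_{j,i}w_{ji}\tau_{ji}=\Lambda(w)+r^2,\qquad D-D'=\sum_{j,i}w_{ji}z_{ji}-\sum_j\ln Z_j.$$
Consequently $K(D-D')\ge U+W$, where
$$U=Ks\sum_j\langle L_j\sigma_j,\nu_j-\mu_j\rangle,\qquad W=\frac{K^2s^2}2\big(1-\Lambda(w)-r^2\big)-\frac{Ks^2V}2-9\theta^3.$$

By (7), $|U|\le\theta$. Each of the numbers $K^2s^2/2$, $K^2s^2(\Lambda(w)+r^2)/2$ and $Ks^2V/2$ lies in $[0,\theta^2/2]$, so $|W|\le2\theta^2$. The inequality $e^t\ge1+t+t^2/2+t^3/6$, valid for all real $t$, now gives
$$e^{U+W}\ge1+U+W+U^2/2-4\theta^3.$$

By independence of the signs,
$$\mathbb EU=0,\qquad\mathbb EU^2=K^2s^2r^2,\qquad\mathbb EV=\sum_j\langle Q_j,\operatorname{Cov}(p_j)\rangle\le1.$$
The terms with $r^2$ cancel. Using (6), we are left with
$$\mathbb E\,e^{K(D-D')}\ge1+\frac{s^2}2K(K\varepsilon-1)-13\theta^3.$$
Finally, $K(K\varepsilon-1)=1+\varepsilon$ and $13\theta^3=s^2/4$. ∎

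**Lemma 3.** *If a feasible solution with sizes $M_1,\dots,M_J$ exists, then $\mathcal W$ returns weights with probability at least $\Gamma^{-K}/2$.*

**Proof.** Follow the run until it returns weights, reaches a state that is not good, or fails. This takes a bounded number of steps. Let $t$ count the executions of Step 4. By Lemmas 1 and 2,
$$\Phi=e^{-KD}(1+s^2/4)^{-t}$$
is a submartingale up to that time. Its initial value is $\Gamma^{-K}$.

The final value is at most $1$ on success. It is at most $e^{-K}\Gamma^{-K}$ in a state that is not good, and at most $e^{-s^2T/8}\le e^{-3}\Gamma^{-K}$ on failure. Both of these bounds are below $\Gamma^{-K}/2$. Hence $\Gamma^{-K}\le\Pr(\text{success})+\Gamma^{-K}/2$. ∎

**Lemma 4.** *Let $v_{ji}\in\mathbb R^q$ and $x_{ji}\ge0$, with $x_i:=\sum_jx_{ji}\le1$ for all $i$. Put $m=\sum_ix_i$ and $B_j=\sum_ix_{ji}v_{ji}v_{ji}^\top$. In time $(NJq)^{\mathcal O(1)}$ one can find disjoint index sets $C_j$ such that*
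$$X_j:=\sum_{i\in C_j}v_{ji}v_{ji}^\top\preceq B_j\quad\text{for all }j,\qquad\sum_j|C_j|\ge m-4\sqrt{Jqm}.$$

**Proof.** If $m\le16Jq$, take empty sets. Otherwise let $\delta=\sqrt{Jq/(4m)}<1/8$.

Allow $i\in C_j$ only if $x_{ji}>0$. In that case $v_{ji}$ lies in the range of $B_j$, and we restrict all matrices with index $j$ to this range. Start with empty sets and consider
$$\Psi=(1+\delta)^{\sum_j|C_j|}\prod_j\det(B_j-X_j).$$
A move inserts an unassigned index, removes an index, or transfers one between two sets. Make a move as long as one multiplies $\Psi$ by more than $1+\delta^2$.

For allowed pairs let $\ell_{ji}=v_{ji}^\top(B_j-X_j)^{-1}v_{ji}$. Insertion multiplies the $j$th determinant by $1-\ell_{ji}$, and removal multiplies it by $1+\ell_{ji}$. An improving move therefore inserts only when $\ell_{ji}<1$, so each $B_j-X_j$ stays positive definite. The value of $\Psi$ never exceeds $(1+\delta)^N$ times its initial value. Hence there are $\mathcal O(N/\delta)=\mathcal O(N^{3/2})$ moves.

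Put $a=\delta-2\delta^2$ and $b=\delta+2\delta^2$. At termination, the absence of improving moves gives the following for allowed pairs.

- If $i$ is unassigned, then $\ell_{ji}\ge(\delta-\delta^2)/(1+\delta)\ge a$.
- If $i\in C_j$, then $\ell_i:=\ell_{ji}\le(1+\delta)(1+\delta^2)-1\le b$.
- If $i\in C_j$ and $j'\ne j$, then $\ell_{j'i}\ge(\ell_i-\delta^2)/(1+\ell_i)\ge\ell_i-\ell_i^2-\delta^2\ge\ell_i-(b-a)$.

An unassigned index thus has $\sum_jx_{ji}\ell_{ji}\ge ax_i$. An assigned index has
$$\sum_jx_{ji}\ell_{ji}-\ell_i\ge ax_i-b+(1-x_i)(b-\ell_i)\ge ax_i-b.$$
The sum of the left sides over all $i$ equals
$$\sum_j\operatorname{tr}\big((B_j-X_j)^{-1}(B_j-X_j)\big)\le Jq.$$
Hence $Jq\ge am-b\sum_j|C_j|$, and
$$\sum_j|C_j|\ge(1-4\delta)m-Jq/\delta=m-4\sqrt{Jqm}.\qquad∎$$

**Theorem 4.** *Algorithm $\mathcal A$ always returns a feasible solution of Problem 3, in time $N^{J/\varepsilon+\mathcal O(J)}(q/\varepsilon)^{\mathcal O(1)}$. With probability at least $1/2$, its size is at least*
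$$(1-\varepsilon)M^*-4\sqrt{JqM^*}.$$
*For $J=1$, with probability at least $1/2$ it returns such a subset within time $(N/M^*)^{1/\varepsilon}(Nq/\varepsilon)^{\mathcal O(1)}$.*

**Proof.** Empty subsets are feasible. If $\mathcal W$ returns $x$, then $\sum_jx_{ji}\le1$ for all $i$, and the matrices
$$B_j=\sum_ix_{ji}(y_i-\mu_j)(y_i-\mu_j)^\top=(1-\varepsilon)M_j\operatorname{Cov}(p_j)$$
satisfy every inequality of the family. Lemma 4 gives $S(\mathcal C_j)\preceq X_j\preceq B_j$. The coefficient matrices are positive semidefinite, so the output is feasible.

By Lemma 3, all runs for the size vector of an optimal solution fail with probability at most $e^{-1}$. Outside this event, the algorithm stops at a vector with sum at least $M^*$. The weights then have mass $m\ge(1-\varepsilon)M^*$. The size bound follows from Lemma 4, since $\max(0,m-4\sqrt{Jqm})$ is nondecreasing in $m$.

It remains to bound the **running time**. There are at most $(N+1)^J$ size vectors, and each has $\Gamma\le N^J$. Each vector takes $\mathcal O(\Gamma^{1+1/\varepsilon})$ runs, and each run takes $(\Gamma NJq/\varepsilon)^{\mathcal O(1)}$ operations. Rounding takes polynomial time. For $J=1$, outside the failure event only sizes $M\ge M^*$ are examined, and for them $\Gamma\le N/M^*$. ∎

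When the bounds are relative, as in Problem 1, the exponential factor does not depend on $N$.

**Corollary.** *Let $J=1$ and $\alpha\in(0,1)$, and let every inequality have the form $\langle Q,S(\mathcal C)\rangle\le\alpha\langle Q,S(\mathcal Y)\rangle$. Suppose $\varepsilon<1/2$ and $\alpha N\ge64q/\varepsilon^2$. Then, with probability at least $1/2$, Algorithm $\mathcal A$ finds a $(1-2\varepsilon)$-approximate solution within time $\alpha^{-1/\varepsilon}(Nq/\varepsilon)^{\mathcal O(1)}$.*

**Proof.** Apply Lemma 4 with $x_{1i}=\alpha$ and $v_{1i}=y_i-\overline y(\mathcal Y)$. It gives $M^*\ge(1-\varepsilon/2)\alpha N\ge16q/\varepsilon^2$. Now use Theorem 4, observation (2), and the bound $(1-\varepsilon/2)^{-1/\varepsilon}\le e$. ∎

## Conclusion, open problems

For a fixed number of clusters, and an optimum that is large compared with the dimension, any separable family of quadratic scatter constraints admits a randomized approximation scheme. For one cluster, the exponent $\Theta(1/\varepsilon)$ is optimal in the oracle model. The polynomial overhead of our procedure is large, and we have not tried to reduce it.

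Three questions are not settled here.

1. Can the scheme be made deterministic?
2. What is the best constant in the exponent in the oracle model?
3. Does Problem 2 admit a reduction from $k$-Clique with $\varepsilon=\Theta(1/k)$? The reduction in Theorem 1 loses a polynomial factor.
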